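# The exact conservatism of closed-form kernel error bounds when samples may be discarded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed-form error bounds of Maddalena, Scharnhorst and Jones for a function with a known RKHS norm bound, observed under bounded noise. For any strictly positive-definite kernel and distinct sites, we evaluate these bounds on every subset of the data and intersect the resulting intervals. No valid envelope can be narrower than $1-\eta(\gamma)$ times this intersection. Here $\gamma$ is the smallest norm compatible with the data divided by the norm bound, and $\eta$ is explicit, with $\eta(0)=e^{-3/2}/2$, $\eta(1/2)=e^{-3/2}$ and $\eta(1)=1$. The exponential kernel on an interval shows that $\eta(\gamma)$ is optimal for every $\gamma<1$. Moreover, interpolating the noisy labels on a query-dependent subset is minimax up to the sharp factor $2/(2-e^{-3/2})\approx1.126$. If one subset, or one nested sequence of subsets, must serve all queries, the worst-case factor lies between $N-1$ and $N+1$ for an even number $N\ge4$ of samples with positive noise bounds.

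## 1 Introduction

Robust control with a learned model calls for an interval that is certain to contain the unknown function at each query point. Maddalena et al. (2021) gave such intervals for kernel ridge regression (KRR) and $\varepsilon$-support vector regression (SVR), assuming bounded noise and a known bound on the norm of the ground-truth in a reproducing kernel Hilbert space (RKHS). Their expressions contain the Lebesgue function of the data sites, so additional samples can make them worse. Section 4.2 of that paper suggests two remedies: removing some samples beforehand and, following Hashimoto et al. (2022), intersecting the intervals obtained as the dataset grows.

Later work improved the bounds by changing the formula. Reed et al. (2025) introduced a free regularization parameter into each of its terms. Scharnhorst et al. (2023) characterized the smallest valid interval through two convex programs per query, and showed that the closed-form bound is a relaxation of them. Lahr et al. (2026) expressed the same optimal interval through a Gaussian process formula optimized over noise parameters. In these works the size of the gap between closed-form and optimal bounds is assessed numerically. To our knowledge, it has not been determined how much of the gap remains once the original formula is applied to the right samples.

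Keep-or-discard rules are known to be competitive with shrinkage in some stochastic problems (Donoho et al., 1990; Dhillon et al., 2013). The objects discarded there are orthogonal coordinates, and the risk splits over them. Kernel samples can be arbitrarily correlated, and no such splitting is available.

**Contributions:** We determine the exact worst-case gap between the optimal envelope and the intersection of the closed-form envelopes over all subsets (Theorems 1 and 3). It depends only on the fraction of the norm bound needed to fit the data, and the guarantee is uniform over kernels, dimensions, sites and noise levels. For example, if the norm bound is at least twice the true norm, no method can reduce the width by more than $22.4\%$. For the worst-case error over all labels, the largest possible reduction is $e^{-3/2}/2\approx11.2\%$ (Theorem 2). It is essential that the subset vary with the query: the two remedies above can lose a factor linear in the number of samples, even with the best subset or the best ordering (Proposition 1 and Theorem 4).

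**Notation:** We write $[N]=\{1,\dots,N\}$. Absolute values and inequalities between vectors act entrywise. A subscript $S\subseteq[N]$ selects a subvector or a principal submatrix. The RKHS norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are vector norms.

## 2 Problem setting

Let $\mathcal X\subset\mathbb R^m$ be compact, and let $k$ be a continuous kernel on $\mathcal X$ with RKHS $\mathcal H$. We observe $y_n=f(x_n)+\delta_n$ for $n\in[N]$. The following assumptions are in force throughout.

**Assumption 1.** The kernel is strictly positive-definite and the sites $x_n$ are distinct.

**Assumption 2.** A vector $\bar\delta\ge0$ with $|\delta|\le\bar\delta$ is known.

**Assumption 3.** We have $f\in\mathcal H$, and a number $\Gamma>0$ with $\|f\|\le\Gamma$ is known.

Put $k_x=k(x,\cdot)$, $k_n=k_{x_n}$ and $K=[k(x_i,x_j)]$. The functions that agree with the measurements form the closed convex set
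$$\mathcal F=\{g\in\mathcal H:\ |g(x_n)-y_n|\le\bar\delta_n\text{ for all }n\}.$$
Its unique element of least norm is the hard-margin SVR model $s^\star$. We define
$$\gamma=\|s^\star\|/\Gamma .$$
This number is computable from the data, and $0\le\gamma\le\|f\|/\Gamma\le1$.

### 2.1 Optimal and closed-form envelopes

Let $B(x)$ and $C(x)$ be the minimum and the maximum of $g(x)$ over all $g\in\mathcal F$ with $\|g\|\le\Gamma$. Any such $g$ could be the ground-truth. Hence every interval guaranteed to contain $f(x)$ contains $[B(x),C(x)]$, the optimal envelope of Scharnhorst et al. (2023).

For $S\subseteq[N]$, let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{k_n:n\in S\}$. The coefficients of $\Pi_Sk_x$, the power function and the interpolant of the labels in $S$ are
$$u_S(x)=K_S^{-1}[k(x_n,x)]_{n\in S},\qquad P_S(x)=\|k_x-\Pi_Sk_x\|,\qquad \tilde s_S(x)=y_S^\top u_S(x).$$
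With $s^\star_S$ the SVR model of the samples in $S$, define
$$e_S(x)=P_S(x)\sqrt{\Gamma^2-\|s_S^\star\|^2}+\bar\delta_S^\top|u_S(x)| \tag{1}$$
and
$$W_S(x)=[L_S(x),U_S(x)]=[\tilde s_S(x)-e_S(x),\ \tilde s_S(x)+e_S(x)].$$
For $S=\emptyset$, the projection and both models are zero.

Each $W_S(x)$ contains $[B(x),C(x)]$. Indeed, for $g\in\mathcal F$ with $\|g\|\le\Gamma$,
$$g(x)-\tilde s_S(x)=\langle g-\Pi_Sg,\,k_x-\Pi_Sk_x\rangle+\sum_{n\in S}u_{S,n}(x)\,(g(x_n)-y_n),$$
and $\|g-\Pi_Sg\|^2=\|g\|^2-\|\Pi_Sg\|^2\le\Gamma^2-\|s_S^\star\|^2$.

**Definition 1.** The *subset envelope* is $W(x)=[L(x),U(x)]=\bigcap_{S\subseteq[N]}W_S(x)$.

**Remark 1.** Applied to the samples in $S$, Theorems 1 and 2 of Maddalena et al. (2021) both read
$$|s(x)-f(x)|\le e_S(x)+|s(x)-\tilde s_S(x)|,$$
where $s$ is the KRR or the SVR model. To see this for KRR, note that their constant $\Delta$ equals $\|\tilde s_S\|^2-\|s_S^\star\|^2$. These intervals contain $W_S(x)$, and the KRR interval tends to $W_S(x)$ as the regularization weight tends to zero. Thus $W(x)$ is exactly the intersection of all the intervals that those two theorems provide.

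## 3 Comparing the envelopes

### 3.1 Selecting a subset

Fix a query $x$. We keep $\Gamma$ fixed in (1), but let the norm bound vary in the optimal problem. For $t\ge\|s^\star\|$, set
$$C_t=\max\{g(x):g\in\mathcal F,\ \|g\|\le t\}.$$
Then $C_{\|s^\star\|}=s^\star(x)$ and $C_\Gamma=C(x)$. The first lemma records the standard optimality conditions.

**Lemma 1.** *Let $t>\|s^\star\|$ and let $g$ attain $C_t$ in $V=\operatorname{span}\{k_x,k_1,\dots,k_N\}$. There is $w\in\mathbb R^N$ such that $r=k_x-\sum_nw_nk_n$ and $\rho=\|r\|$ satisfy*
$$r=\frac\rho t\,g,\qquad g(x_n)=y_n+\operatorname{sign}(w_n)\bar\delta_n\quad\text{whenever }w_n\ne0. \tag{2}$$
*Furthermore, for every $t'\ge\|s^\star\|$,*
$$C_t=w^\top y+\bar\delta^\top|w|+\rho t,\qquad C_{t'}\le C_t-\rho(t-t'). \tag{3}$$

**Proof.** Projection onto $V$ preserves the values at $x$ and at the sites, and does not increase the norm. The problem is therefore a convex program on the finite-dimensional space $V$, where a maximizer exists. Its only non-affine constraint, $\|g\|^2\le t^2$, holds strictly at the feasible point $s^\star$. Hence Lagrange multipliers exist (Rockafellar, 1970, Theorems 28.2 and 28.3).

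Stationarity gives $k_x=\sum_nw_nk_n+2\mu g$ with $\mu\ge0$, where $w_n$ is the multiplier of the upper constraint at $x_n$ minus that of the lower one. Complementary slackness gives the second part of (2), and $\|g\|=t$ if $\mu>0$. It follows that $r=(\rho/t)g$ and $\langle r,g\rangle=\rho t$.

Finally, any $g'\in\mathcal F$ with $\|g'\|\le t'$ satisfies
$$g'(x)=\sum_nw_ng'(x_n)+\langle r,g'\rangle\le w^\top y+\bar\delta^\top|w|+\rho t',$$
with equality for $g'=g$ and $t'=t$. This proves (3). ∎

The weights $w$ are generally not interpolation weights. We convert them into such weights by solving a least-squares problem in which no weight may change sign. This operation is known as sign-constrained refitting in the Lasso literature (Brinkmann et al., 2017; Chzhen et al., 2019). As in Chzhen et al., we exploit the fact that the refitted weights share an $\ell^1$ subgradient with the original ones. The cost of the conversion is governed by the positive continuous function
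$$h(t)=\max_{0\le\theta\le1}(\Gamma\theta-t\theta^2)=\begin{cases}\Gamma-t,&0\le t\le\Gamma/2,\\ \Gamma^2/(4t),&t\ge\Gamma/2.\end{cases}$$

**Lemma 2.** *Let $\|s^\star\|\le t'<t$. There is $S\subseteq[N]$ such that*
$$U_S(x)\le C_t+h(t)\,\frac{C_t-C_{t'}}{t-t'}.$$

**Proof.** Take $g,w,r,\rho$ from Lemma 1. Let $\mathcal K$ be the closed convex cone generated by the vectors $\operatorname{sign}(w_n)k_n$ with $w_n\neq0$. Let $\sum_nu_nk_n$ be the point of $\mathcal K$ nearest to $k_x$, and put
$$S=\{n:u_n\ne0\},\qquad p=k_x-\sum_nu_nk_n .$$
Each $u_n$ with $n\in S$ can be perturbed in both directions within $\mathcal K$. Hence $\langle p,k_n\rangle=0$ for $n\in S$. In other words, $(u_n)_{n\in S}=u_S(x)$ and $\|p\|=P_S(x)$.

The nearest-point property also gives $\langle p,v\rangle\le0$ for all $v\in\mathcal K$. Since $\sum_nw_nk_n\in\mathcal K$, we obtain
$$\|p\|\le\rho,\qquad \langle p,r\rangle\ge\langle p,k_x\rangle=\|p\|^2. \tag{4}$$
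On $S$, the weights $u_n$ and $w_n$ have the same sign. By (1) and (2),
$$U_S(x)\le\sum_{n\in S}\big(u_ny_n+\bar\delta_n|u_n|\big)+\Gamma\|p\|=\sum_{n\in S}u_ng(x_n)+\Gamma\|p\|=C_t-\langle p,g\rangle+\Gamma\|p\|.$$

If $\rho=0$, then $p=0$ and $U_S(x)\le C_t$. Otherwise, set $\theta=\|p\|/\rho\in[0,1]$. By (2) and (4), $\langle p,g\rangle=(t/\rho)\langle p,r\rangle\ge t\rho\theta^2$, so that
$$U_S(x)\le C_t+\rho(\Gamma\theta-t\theta^2).$$
In both cases $U_S(x)\le C_t+h(t)\rho$. By (3), $\rho\le(C_t-C_{t'})/(t-t')$. ∎

### 3.2 Analysis for a given dataset

We now apply Lemma 2 at all radii between $\|s^\star\|$ and $\Gamma$. Define the increasing function
$$\eta(\gamma)=\exp\Big(-\int_{\gamma\Gamma}^{\Gamma}\frac{dt}{h(t)}\Big)=\begin{cases}\dfrac{e^{-3/2}}{2(1-\gamma)},&0\le\gamma\le\frac12,\\[2mm] e^{-2(1-\gamma^2)},&\frac12\le\gamma\le1.\end{cases} \tag{5}$$

**Theorem 1.** *Under Assumptions 1 to 3, for every $x\in\mathcal X$,*
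$$C(x)-s^\star(x)\ge(1-\eta(\gamma))\,\big(U(x)-s^\star(x)\big),$$
$$s^\star(x)-B(x)\ge(1-\eta(\gamma))\,\big(s^\star(x)-L(x)\big).$$
*In particular, every interval guaranteed to contain $f(x)$ has length at least $(1-\eta(\gamma))(U(x)-L(x))$.*

**Proof.** Let $G(t)=U(x)-C_t$. Since $U(x)\le U_S(x)$ for all $S$, Lemma 2 can be rearranged as
$$\Big(1+\frac{t-t'}{h(t)}\Big)G(t)\le G(t'),\qquad \|s^\star\|\le t'<t.$$
Apply this inequality successively on a partition $t'=t_0<\dots<t_J=t$ into equal parts:
$$G(t)\prod_{j=1}^J\Big(1+\frac{t-t'}{J\,h(t_j)}\Big)\le G(t').$$
Letting $J\to\infty$ gives
$$G(t)\le G(t')\exp\Big(-\int_{t'}^{t}\frac{dz}{h(z)}\Big),\qquad\|s^\star\|\le t'\le t. \tag{6}$$
For $t'=\gamma\Gamma$ and $t=\Gamma$, this reads $U(x)-C(x)\le\eta(\gamma)(U(x)-s^\star(x))$, which is the first claim. Replacing $y$ by $-y$ gives the second. Their sum gives the last. ∎

If $\Gamma\ge2\|f\|$, the subset envelope is thus at most $1.29$ times as wide as the optimal one. In the first experiment of Maddalena et al. (2021), where $\|f\|=7.49$ and $\Gamma=9$, the factor is below $2.2$ for any choice of sites and any noise.

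### 3.3 Worst-case analysis

Before the labels are seen, a predictor is judged by its largest error over all admissible $f$ and $\delta$. For the interpolant $\tilde s_S$, this error is
$$E_S(x)=\Gamma P_S(x)+\bar\delta_S^\top|u_S(x)|.$$
The smallest such error among all predictors, linear or not, is
$$R(x)=\max\{g(x):\|g\|\le\Gamma,\ |g(x_n)|\le\bar\delta_n\text{ for all }n\}.$$
This fact is classical (Micchelli and Rivlin, 1977), and can also be read from Lemma 1. No predictor does better, because a maximizer $g$ and its negative are both consistent with $y=0$. Conversely, (3) with $y=0$ and $t=\Gamma$ provides $w$ such that
$$R(x)=\bar\delta^\top|w|+\Gamma\Big\|k_x-\sum_nw_nk_n\Big\|, \tag{7}$$
and the right-hand side is the worst-case error of the predictor $w^\top y$.

**Theorem 2.** *Under Assumptions 1 to 3, for every $x\in\mathcal X$,*
$$R(x)\le\min_{S\subseteq[N]}E_S(x)\le\frac{2}{2-e^{-3/2}}\,R(x).$$

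**Proof.** The first inequality holds because $R(x)$ is the minimax error. For the second, apply Theorem 1 to $y=0$. Then $s^\star=0$, $\gamma=0$, $C(x)=R(x)$ and $U_S(x)=E_S(x)$. ∎

A noisy dataset can therefore be interpolated with no regularization, at a loss of less than $12.6\%$, provided the right samples are left out. The choice depends on the query but not on the labels. A much weaker guarantee is available if it may not depend on the query either.

**Proposition 1.** *Suppose in addition that $\bar\delta_n>0$ for all $n$. There is $S\subseteq[N]$ such that $E_S(x)\le(|S|+1)R(x)\le(N+1)R(x)$ for all $x\in\mathcal X$.*

**Proof.** See Appendix A. ∎

## 4 Discussion

*Nominal models:* The interpolants $\tilde s_S$ serve only as certificates. For any prediction $s(x)$, the subset envelope yields the error bound $\max\{U-s,\,s-L\}$, whereas the best possible bound is $\max\{C-s,\,s-B\}$. Let $\gamma<1$ and $\eta=\eta(\gamma)$. For the SVR model, Theorem 1 says that the two differ by a factor of at most $1/(1-\eta)$. For any other model, including KRR, the factor is at most $(1+\eta)/(1-\eta)$. Indeed, $U-C$ and $B-L$ are at most $\eta(C-B)/(1-\eta)$, and the best bound is at least $(C-B)/2$.

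*Tight norm bounds:* The guarantee deteriorates as $\gamma\to1$, and Theorem 3 shows that this is unavoidable. The advantage of the optimal envelope is then sensitive to $\Gamma$. Taking $t'=\Gamma$ and $t=2\Gamma$ in (6) gives, for every $\gamma$,
$$U(x)-C_{2\Gamma}\le e^{-6}\big(U(x)-s^\star(x)\big).$$
Thus $W(x)$, contracted by $0.25\%$ towards $s^\star(x)$, lies inside the optimal envelope for the norm bound $2\Gamma$.

*Finding the subsets:* The proofs are constructive. At a given query, one convex program and one nonnegative least-squares problem give a subset with $E_S(x)\le\frac54R(x)$; this is Lemma 2 with $y=0$, $t'=0$ and $t=\Gamma$. Using $J$ radii and keeping the best subset approaches the constants above as $J$ grows. This procedure is no cheaper than computing the optimal interval at that query. Its output, however, is a closed-form envelope valid on all of $\mathcal X$.

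## 5 Extremal examples

### 5.1 Sharpness of the constants

**Theorem 3.** *Let $k(x,x')=e^{-|x-x'|}$ on $\mathcal X=[0,1]$, and let $\Gamma,\varepsilon>0$.*

*(a) For every $\gamma\in[0,1)$ and every uniform noise bound $d>0$, there is a dataset with $\|s^\star\|=\gamma\Gamma$ such that $U(0)>L(0)$ and*
$$C(0)-B(0)\le(1-\eta(\gamma)+\varepsilon)\,(U(0)-L(0)).$$

*(b) There are sites and site-dependent noise bounds such that*
$$0<R(0)\le\big(1-\tfrac12e^{-3/2}+\varepsilon\big)\min_SE_S(0).$$

*Both statements also hold for the squared-exponential kernel $e^{-\|x-x'\|_2^2/2}$ on the unit ball of $\mathbb R^m$, if $m$ is large enough in terms of $\varepsilon$.*

**Proof.** By scaling, assume $\Gamma=1$. For (b), fix any $d>0$. Put $a=\min\{d,1/2\}$, and define $0=x_0<x_1<\dots<x_N<1$ and numbers $b_n$ by
$$e^{-2x_n}=1-\frac{a^2n^2}{N^2},\qquad b_n=a\Big(1-\frac nN\Big)e^{x_n}\in[0,2d].$$
The query is $x_0=0$. We begin with the sites $x_1,\dots,x_N$ and the following data:

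- for (a), $y_n=b_n-d$ and $\bar\delta_n=d$;
- for (b), $y_n=0$ and $\bar\delta_n=b_n$.

In both cases $y_n+\bar\delta_n=b_n$ and $0\in\mathcal F$. In particular, $s_S^\star=0$ for all $S$.

*Step 1: all nonempty subsets give the same upper bound.* Let $\varphi_n=e^{-x_n}k(x_n,\cdot)$ for $0\le n\le N$. Then
$$\langle\varphi_i,\varphi_j\rangle=1-a^2\max\{i,j\}^2/N^2. \tag{8}$$
Let $n$ be the smallest element of $S\subseteq[N]$. By (8), $\varphi_0-\varphi_n$ has norm $an/N$ and is orthogonal to $\varphi_j$ for all $j\ge n$. Hence $\Pi_Sk_{x_0}=\varphi_n$ and
$$U_S(0)=e^{-x_n}b_n+an/N=a.$$
Since $U_\emptyset(0)=1$, we have $U(0)=a$.

*Step 2: the optimal bound is smaller.* By (8), the differences $\psi_n=\varphi_{n-1}-\varphi_n$ are mutually orthogonal, with $\|\psi_n\|^2=a^2(2n-1)/N^2$. Let $\tau=e^{-3/2}$ and $N\ge5$. Put $\theta_n=\min\{1,\tau N/n\}$ for $n\in[N]$, and $\theta_{N+1}=0$. Since $\theta_1=1$,
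$$k_{x_0}=\sum_{n=1}^N\theta_n\psi_n+\sum_{n=1}^N(\theta_n-\theta_{n+1})\varphi_n .$$
Take the inner product with any $g\in\mathcal F$ of norm at most one. We have $\langle g,\varphi_n\rangle\le a(1-n/N)$ and $\theta_n\ge\theta_{n+1}$. The Cauchy–Schwarz inequality and summation by parts give
$$\frac{C_1}{a}\le\Big(\sum_{n=1}^N\theta_n^2\,\frac{2n-1}{N^2}\Big)^{1/2}+1-\frac1N\sum_{n=1}^N\theta_n .$$
As $N\to\infty$, the two Riemann sums converge to
$$\int_0^12z\min\{1,\tau/z\}^2\,dz=4\tau^2,\qquad\int_0^1\min\{1,\tau/z\}\,dz=\tfrac52\tau .$$
Thus $C_1\le a(1-\tau/2+o(1))$. With $G(t)=a-C_t$, this means
$$G(1)\ge a\,(\eta(0)-o(1)). \tag{9}$$
For the data in (b), $\min_SE_S(0)=a$ and $R(0)=C_1\ge P_{[N]}(0)>0$. This proves (b).

*Step 3: prescribing $\gamma$.* Take the data in (a), with $N$ so large that $G(1)>0$. The symbols $C_t$ and $G$ continue to refer to these $N$ samples. Since $G\ge G(1)>0$ on $[0,1]$, inequality (6) shows that $C_t$ is strictly increasing there. It also gives
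$$G(\gamma)\le G(0)\exp\Big(-\int_0^\gamma\frac{dt}{h(t)}\Big)=a\,\frac{\eta(0)}{\eta(\gamma)}. \tag{10}$$

Now add a sample at $x_0$ with label $C_\gamma+d$ and noise bound $d$. It imposes $C_\gamma\le g(0)\le C_\gamma+2d$. A maximizer for $C_\gamma$ satisfies this constraint. By strict monotonicity, no element of $\mathcal F$ of norm less than $\gamma$ does. The enlarged dataset therefore has $\|s^\star\|=\gamma$, and its optimal interval at $0$ lies in $[C_\gamma,C_1]$.

A subset containing the new sample gives $W_S(0)=[C_\gamma,C_\gamma+2d]$. Any other subset gives an interval containing $[0,a]$, by Step 1 and because the zero function fits the old samples. Since $0\le C_\gamma<a\le d$, we conclude that $W(0)\supseteq[C_\gamma,a]$. By (9) and (10),
$$\frac{C(0)-B(0)}{U(0)-L(0)}\le\frac{C_1-C_\gamma}{a-C_\gamma}=1-\frac{G(1)}{G(\gamma)}\le1-\eta(\gamma)+o(1),$$
where the $o(1)$ term does not depend on $\gamma$ or $d$. This proves (a).

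*Step 4: the squared-exponential kernel.* For $0\le n\le N$, let $\xi_n\in\mathbb R^N$ have $j$th coordinate $\sqrt{2(x_j-x_{j-1})}$ for $j\le n$, and zero otherwise. These points lie in the unit ball, and $\|\xi_i-\xi_j\|_2^2/2=|x_i-x_j|$. The Gram matrix of the sites and the query is unchanged, and so is every quantity above. ∎

The query in (a) is one of the sites. This is inessential: $B,C,L,U$ are continuous in $x$, so nearby queries have almost the same ratio.

### 5.2 Subsets fixed in advance

Pre-processing retains a single subset, and intersecting envelopes as samples arrive uses a nested sequence of subsets. The next example covers both, and shows that Proposition 1 is optimal up to an additive constant in the factor. Recall that for $y=0$, the half-widths of $W_S(x)$ and of the optimal envelope are $E_S(x)$ and $R(x)$.

**Theorem 4.** *Let $k(x,x')=e^{-\|x-x'\|_2^2/2}$ on the unit ball of $\mathbb R^3$. Let $\Gamma=1$, $\varepsilon>0$, and let $N\ge4$ be even. There are $N$ sites and a uniform noise bound $d>0$ with the following property. For every chain $S_1\subseteq\dots\subseteq S_J\subseteq[N]$, some query $x$ satisfies*
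$$\min_{i\le J}E_{S_i}(x)\ge(N-1-\varepsilon)R(x),\qquad R(x)>0 .$$

**Proof.** Write $N=2q$, $\alpha_n=2\pi n/N$ and $\sigma_n=(-1)^n$. For small $\omega>0$, set
$$x_n=(\omega\cos\alpha_n,\ \omega\sin\alpha_n,\ \sigma_n\omega^q),\qquad d=\omega^{q-2/3},\qquad\zeta=\omega^{q-1/3}.$$
All asymptotics are for $\omega\to0$ with $N$ fixed, and $\asymp$ denotes equality up to positive constant factors.

The members of the chain other than $[N]$ all omit some common index $j$. Take $x=x_j+(0,0,\zeta)$. Then $\|k_x-k_j\|\le\zeta$, so
$$0<R(x)\le d+\zeta=(1+o(1))\,d .$$
Positivity follows by testing with a small multiple of $k_x$. It suffices to prove $E_S(x)\ge(N-1-o(1))\,d$ when $j\notin S$ and when $S=[N]$. There are finitely many pairs $(j,S)$, so one value of $\omega$ then serves all chains.

*The spectrum of $K$.* The matrix is circulant, with entries
$$K_{in}=e^{-\omega^2-\omega^{2q}}\,e^{\omega^2\cos(\alpha_i-\alpha_n)}\big(\cosh\omega^{2q}+\sigma_i\sigma_n\sinh\omega^{2q}\big).$$
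In the power series of $e^{\omega^2\cos\alpha}$, all Fourier coefficients are nonnegative, and frequency $l$ first appears at order $\omega^{2|l|}$. The term containing $\sinh\omega^{2q}$ adds a positive semidefinite circulant matrix of norm $O(\omega^{2q})$. The eigenvalues of $K$ therefore satisfy
$$\kappa_l\asymp\omega^{2|l|},\qquad -q<l\le q.$$
The all-ones vector is an eigenvector for $\kappa_0$, and $\sigma$ is an eigenvector for $\kappa_q$.

If $c\in\mathbb R^N$ has a zero entry, then $(\sigma^\top c)^2\le(N-1)\|c\|_2^2$. Its component orthogonal to $\sigma$ thus has squared length at least $\|c\|_2^2/N$. For such $c$, and some $\beta>0$ independent of $\omega$,
$$\Big\|\sum_nc_nk_n\Big\|\ge\beta\,\omega^{q-1}\|c\|_2. \tag{11}$$

*Case 1: $S$ omits $j$ and another index.* Inequality (11) applies to $k_j-\Pi_Sk_j$, whose $j$th coefficient is one. Hence $E_S(x)\ge P_S(x)\ge\beta\omega^{q-1}-\zeta$, and $E_S(x)/d\to\infty$.

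*Case 2: $S=[N]\setminus\{j\}$.* The entries of $u_S(x_j)$ are $-(K^{-1})_{nj}/(K^{-1})_{jj}$. Since $\kappa_qK^{-1}\to\sigma\sigma^\top/N$, their absolute values tend to one. Applying (11) to $\Pi_S(k_x-k_j)$ gives
$$\|u_S(x)-u_S(x_j)\|_2\le\frac{\zeta}{\beta\omega^{q-1}}\to0.$$
Therefore $E_S(x)\ge d\,\|u_S(x)\|_1=(N-1+o(1))\,d$.

*Case 3: $S=[N]$.* With $A=e^{-\zeta^2/2-\zeta\sigma_j\omega^q}\to1$, we have
$$k(x_n,x)=A\,K_{nj}\big(\cosh(\zeta\omega^q)+\sigma_n\sinh(\zeta\omega^q)\big).$$
Multiplying by $\sigma_n/\kappa_q$ and summing over $n$ yields
$$\sigma^\top u_S(x)=A\Big(\sigma_j\cosh(\zeta\omega^q)+\frac{\kappa_0}{\kappa_q}\sinh(\zeta\omega^q)\Big)\asymp\omega^{-1/3}.$$
Thus $E_S(x)/d\ge|\sigma^\top u_S(x)|\to\infty$. ∎

Case 3 also shows that, if no sample is discarded, the closed-form bound can exceed the optimal one by an arbitrarily large factor for fixed $N$.

## 6 Final remarks

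When samples may be discarded separately for each query, the largest fraction of the width that any valid method can remove from the closed-form envelopes is exactly $\eta(\gamma)$, as a supremum over kernels and datasets. When the subsets are nested and fixed in advance, a loss linear in the number of samples can occur.

Two questions remain. For the squared-exponential kernel, our proof of sharpness needs a growing dimension, so a smaller constant may hold in each fixed dimension. It is also open whether a subset with a comparable guarantee can be found substantially faster than the optimal interval itself.

## Appendix A. Proof of Proposition 1

We adapt the classical maximal-determinant argument for Fekete points, letting the size of the subset vary. Put $v_n=\Gamma k_n/\bar\delta_n$. Choose $S$ to maximize $\det[\langle v_i,v_j\rangle]_{i,j\in S}$, where the empty determinant is one.

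Write $V_T=\operatorname{span}\{v_n:n\in T\}$ and, for $n\in S$, $d_n=\operatorname{dist}(v_n,V_{S\setminus\{n\}})$. Adjoining a vector multiplies a Gram determinant by the squared distance from that vector to the previous span. Comparing $S$ with the sets obtained by adding, removing or exchanging one index gives, for $j\notin S$ and $n\in S$,
$$\operatorname{dist}(v_j,V_S)\le1,\qquad d_n\ge1,\qquad\operatorname{dist}(v_j,V_{S\setminus\{n\}})\le d_n .$$

For $v\in\mathcal H$, write $\Pi_Sv=\sum_{n\in S}c_n(v)v_n$. Then $|c_n(v)|\,d_n\le\operatorname{dist}(v,V_{S\setminus\{n\}})$. It follows that $|c_n(v)|\le\|v\|$, and that $|c_n(v_j)|\le1$ for all $j\in[N]$. The norm
$$\Phi(v)=\|v-\Pi_Sv\|+\|c(v)\|_1$$
therefore satisfies $\Phi(v)\le(|S|+1)\|v\|$ and $\Phi(v_j)\le|S|+1$. Moreover, $E_S(x)=\Gamma\,\Phi(k_x)$.

Take $w$ from (7) and write $k_x=\sum_n(w_n\bar\delta_n/\Gamma)v_n+r$. The triangle inequality for $\Phi$ gives
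$$E_S(x)\le(|S|+1)\big(\bar\delta^\top|w|+\Gamma\|r\|\big)=(|S|+1)R(x).\qquad∎$$
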